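# On the Worst-Case Convergence Time of Base Station Selection with Two Base Stations

Claude

*Autonomous unpublished manuscript*

### Abstract

Perlaza, Belmega, Lasaulce and Debbah showed that $K$ transmitters selfishly choosing among $S$ base stations (BS) reach a Nash equilibrium (NE) within $S^K$ changes of BS. We show that the exponential dependence on $K$ cannot be removed, even with two BSs and even if the updates are randomized. For suitable channel gains and a suitable initial profile, round-robin best response needs at least $2^{\lfloor K/2\rfloor}$ rounds. For another such choice, the uniformly random walk along improving moves needs $2^{\Omega(K)}$ steps, with any prescribed probability below one. Finally, with two BSs of equal bandwidth, it is PSPACE-complete to predict the NE that round-robin best response reaches from a given profile. These are worst-case results, and the gains involved span an exponentially large range.

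## I. Introduction

In this paper, we study how long a self-configuring network may take to settle when each transmitter selects one BS to maximize its own spectral efficiency. In [1], this interaction is shown to be an exact potential game. Its improving moves form an acyclic oriented graph on the $S^K$ profiles, so every walk in this graph reaches a NE within $S^K$ steps [1, Prop. 9]. Two ways of walking are proposed there: a fixed cyclic order [1, Alg. 1] and a random choice at each step [1, Def. 8]. The same graph is used in [2] to identify the NE.

A network usually has many transmitters and few BSs. One may therefore hope to replace $S^K$ by a polynomial in $K$ when $S$ is fixed, at least for random updates. The case $S=2$ looks the most favorable, since each player makes a binary choice based on two interference levels.

The closest known lower bounds do not cover this case. In [3] and [4], superpolynomial best response sequences are built for load balancing games, but the number of machines grows with the number of players. In [5] and [6], local search for cuts and for congestion games is shown to be exponential in the worst case. In [7], predicting the outcome of local search is shown to be PSPACE-complete for several problems. In [8], PLS-hardness is proved for cut games in which two neighbors interact through the product of their weights. The constructions of [5]–[8] encode a circuit in the pattern of interactions. This is unavailable with two BSs, where every move affects every player. To our knowledge, no superpolynomial lower bound was known for BS selection with a fixed number of BSs.

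We prove three results. Round-robin updates can take $2^{\lfloor K/2\rfloor}$ rounds (Prop. 5). Their outcome is PSPACE-complete to predict, with two BSs of equal bandwidth (Prop. 7). Random updates can take $2^{\Omega(K)}$ steps (Prop. 11). In each case we choose the gains and the initial profile. Together with [1, Prop. 9], this shows that for $S=2$ the worst-case convergence time is $2^{\Theta(K)}$ under both rules.

Two ideas in Sec. III are borrowed. Binary counters were used to produce long transients in symmetric threshold networks in [9], and to drive a polynomial-space computation in [10]. In both works, the coupling of each pair of units can be chosen freely. Computing by comparisons and subtractions on a single number goes back to [11].

## II. System Model

*Notation:* Players are indexed by $k\in\{1,\dots,K\}$ and BSs by $s\in\{1,\dots,S\}$, with $S\geq2$. Empty sums are zero. Symbols introduced in Sec. III or Sec. IV are local to that section.

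We use the model of [1]. BS $s$ has bandwidth $B_s>0$, the total bandwidth is $B$, and the noise spectral density is $N_0$. Player $k$ has gain $g_{k,s}$ toward BS $s$, selects one BS $s_k$, and transmits with power $p_{\max}$. Its utility is

$$u_k=\frac{B_{s_k}}{B}\log_2\left(1+\frac{p_{\max}\,g_{k,s_k}}{N_0B_{s_k}+\sum_{j\neq k:\,s_j=s_k}p_{\max}\,g_{j,s_k}}\right).$$

*Definition 1 (Update Rules):* Under *round-robin updates*, the players best respond one at a time in a fixed order. One pass through the players is a *round*, and the process stops after a round without changes. In the *random walk*, each step is drawn uniformly among the strictly improving unilateral moves, until there is none.

The first rule is Alg. 1 of [1], with its update read as a best response, as the text of [1] prescribes. All our examples are described in the following simpler language.

*Definition 2 (Threshold System):* Each player $k$ has a rational *weight* $w_k>0$, a rational *entry point* $\ell_k$, and the *exit point* $r_k=\ell_k+w_k$. It is either *up* ($x_k=1$) or *down* ($x_k=0$). The *load* is $D=D_0+\sum_k w_kx_k$, where $D_0$ is a rational constant. A down player is *enabled* if $D<\ell_k$, and an up player is enabled if $D\geq r_k$. A move changes the position of one enabled player.

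Equivalently, player $k$ wants to be up if and only if $D_{-k}<\ell_k$, where $D_{-k}=D-w_kx_k$.

*Proposition 3:* Fix $S\geq2$, the bandwidths, $N_0$ and $p_{\max}$. Identify up with BS 1 and down with BS 2. For every threshold system, there is a nonempty open set of gains for which the improving moves, from any profile using only these two BSs, are exactly the moves of the system. For fixed rational network parameters, rational gains in this set can be computed in polynomial time.

*Proof:* By shifting and scaling, assume that $D_0=0$ and that all weights and entry points are integers. Replace $\ell_k$ by $\ell_k-\frac12$. The moves are unchanged, and now $|D_{-k}-\ell_k|\geq\frac12$ always holds. Let $T=\sum_kw_k$, $\beta_s=B_s/B$ and

$$c_k=\frac{\ell_k+w_k/2}{\beta_1}-\frac{T-\ell_k-w_k/2}{\beta_2}.$$

Define the normalized gains $\alpha_{k,s}=p_{\max}g_{k,s}/(N_0B)$ by

$$\alpha_{k,1}=\varepsilon w_k(1+\varepsilon c_k),\qquad \alpha_{k,2}=\varepsilon w_k,\qquad \alpha_{k,s}=\varepsilon w_k/2\quad(s\geq3).$$

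A player with normalized gain $\alpha$ that faces normalized interference $I$ at BS $s$ obtains

$$u_k\ln2=\int_I^{I+\alpha}\frac{\beta_s\,dv}{\beta_s+v}=\alpha\left(1-\frac{I+\alpha/2}{\beta_s}+O(\varepsilon^2)\right).$$

Here $I=\varepsilon D_{-k}+O(\varepsilon^2)$ at BS 1 and $I=\varepsilon(T-w_k-D_{-k})$ at BS 2. Hence the utility at BS 1 minus the utility at BS 2 equals

$$\frac{\varepsilon^2w_k}{\ln2}\left[\left(\frac1{\beta_1}+\frac1{\beta_2}\right)(\ell_k-D_{-k})+O(\varepsilon)\right].$$

For small $\varepsilon$, this has the sign of $\ell_k-D_{-k}$, all gains are positive, and every BS $s\geq3$ is strictly worse than both BS 1 and BS 2. The implied constants are polynomial in $T$, $\max_k|\ell_k|$ and $\max_s1/\beta_s$, so an $\varepsilon$ of polynomial bit length suffices. Only finitely many strict inequalities are involved, so they persist on an open set. ∎

We can always pad a system with players that start down and have entry points so low that they are never enabled.

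## III. Round-Robin Updates

### A. Number of Rounds

We build two binary counters whose contributions to the load almost cancel. The small remainder tells each bit when to carry.

Let $\delta_{-1}=1$ and choose rationals $0<\delta_j\leq\delta_{j-1}/8$ for $0\leq j<n$. Then $\sum_{i\geq j}\delta_i<\delta_{j-1}/7$. For each $0\leq j<n$, we introduce two players:

- $X_j$ has weight $2^j-\delta_j$ and entry point $-(\delta_0+\dots+\delta_{j-1})+\delta_{j-1}/2$.
- $Y_j$ has weight $2^j$ and exit point $1-\delta_{j-1}/2$.

The order is $X_{n-1},\dots,X_0,Y_{n-1},\dots,Y_0$. Let $t=\sum_jt_j2^j$ be an $n$-bit integer. In *state $t$*, $X_j$ is up if and only if $t_j=1$, and $Y_j$ is down if and only if $t_j=1$. We choose $D_0$ so that $D=0$ in state $0$. In state $t$ we then have $D=-f(t)$, where

$$f(t)=\sum_j\delta_jt_j\in[0,1/7).$$

*Proposition 4:* Let $t<2^n-1$, and let $h$ be the position of the lowest zero bit of $t$. A round that starts in state $t$ ends in state $t+1$. This remains true if the load is shifted by less than $\delta_h/4$ in absolute value.

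*Proof:* We follow the round. Every comparison below holds with a margin of at least $\delta_h/4$. We write $\ell$ and $r$ for the points of the player under discussion.

1) Consider $X_j$ with $j>h$. If it is up, it stays up, since $D\leq0$ and $r>1$. If it is down, it stays down, since
$$-D\leq\delta_0+\dots+\delta_{h-1}+\delta_h/7,\qquad -\ell\geq\delta_0+\dots+\delta_{h-1}+\delta_h/2.$$

2) $X_h$ goes up, since $D\leq-(\delta_0+\dots+\delta_{h-1})=\ell-\delta_{h-1}/2$.

3) For $j=h-1,\dots,0$ in turn, $X_j$ sees $D_{-k}>2^j-1/7$ and has $\ell\leq1/2$, so it goes down. After these moves $D=1-f(t+1)$, and $\delta_h\leq f(t+1)<\delta_{h-1}/7$.

4) Consider $Y_j$ with $j>h$. If it is up, it stays up, since $D\leq1-\delta_h\leq r-\delta_h/2$. If it is down, it stays down, since $D>0$ and $\ell<-1$.

5) $Y_h$ goes down, since $D>1-\delta_{h-1}/7$ and $r=1-\delta_{h-1}/2$.

6) For $j=h-1,\dots,0$ in turn, $Y_j$ sees $D\leq1-2^{j+1}\leq\ell-1/2$, so it goes up.

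The resulting profile is state $t+1$. ∎

*Proposition 5 (Round-Robin Lower Bound):* For all $K\geq2$, $S\geq2$ and all bandwidths, there are a nonempty open set of gains and an initial profile for which round-robin updates take at least $2^{\lfloor K/2\rfloor}$ rounds.

*Proof:* Take $n=\lfloor K/2\rfloor$, start in state $0$ and apply Prop. 3. By Prop. 4, each of the first $2^n-1$ rounds changes the profile, so at least one more round follows. ∎

### B. Prediction of the NE

Some NE of a threshold system is easy to find. Start with all players down and run one round in decreasing order of exit points. The players left down are not enabled, since the load has only increased. If anyone went up, the final load is below the exit point of the last player to do so, and hence below the exit points of all up players. We now show that the NE reached from a *given* profile in a *given* order is hard to determine.

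*1) Encoding of a computation:* Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. On a given input, it uses cells $0,\dots,\nu-1$. Number the tape symbols $1,\dots,\Gamma$ and the machine states $1,2,\dots$, with the accepting state last. A cell with symbol $\sigma$ has digit $\sigma+\Gamma p$ if the head is on it in state $p$, and digit $\sigma$ otherwise.

Let $q$ be the largest digit and $Q=8q$. We may assume that halting configurations are fixed points, and that the machine accepts exactly by producing digit $q$ in cell $\nu-1$.

A configuration with digits $d_i$ has the *code* $z=\sum_id_iQ^i$. The next code is $z+\Delta(z)$, where $\Delta(z)$ depends only on the position and the digit of the cell under the head. Thus $\Delta$ takes polynomially many values. A *signed code* is a code or its negative, and we set $\Delta(-z)=-\Delta(z)$.

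*2) Banks:* A *bank* is a list of players that are consecutive in the update order. Fix a rational $\kappa\in(0,1/8]$ of polynomial bit length with $\kappa\max|\Delta|\leq1/8$.

*Proposition 6:* Let $\psi=0$ or $\psi=-\Delta$. For any rational *base* $\theta$, one can construct in polynomial time a bank and a constant $M$ with the following property. Suppose that the bank is all down and that its turn begins with $D=\theta+z+e$, where $z$ is a signed code and $|e|<\kappa/2$. Then the total weight that goes up is $M+\psi(z)-z$.

There is also a reflected bank, which starts all up and in which weight $M-\psi(z)+z$ goes down. In both cases, changing $\theta$ only translates the entry and exit points.

*Proof:* We first build a table lookup. Let $v_1<\dots<v_p$ have gaps of at least $\gamma$, and let $y_1,\dots,y_p$ be targets. Choose $M'$ with $M'+y_i>v_p+\gamma$ for all $i$. Give the $i$-th player the entry point $\theta+v_i+\gamma/2$ and the weight $M'+y_i-v_i$.

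If $D=\theta+v_i+e'$ with $|e'|<\gamma/2$, the first player to move is the $i$-th. The load becomes $\theta+M'+y_i+e'$, which exceeds all the entry points, so nobody else moves. The lookup has thus replaced $v_i$ by $y_i$, kept $e'$, and raised the base by $M'$. Lookups can therefore be chained.

For $i=\nu-1,\dots,0$, use a lookup on the values $dQ^i$, $|d|\leq q$, with $\gamma=Q^i$. The target is $0$ if $|d|$ is not the digit of a cell under the head. Otherwise, the target is $\kappa$ times the value of $\psi$ determined by $(i,d)$. At this stage, $e'$ consists of the lower digits, at most one earlier nonzero target, and $e$. Hence
$$|e'|\leq Q^i/7+1/8+1/16<Q^i/2,$$
as required. These $\nu$ lookups replace $z$ by $\kappa\psi(z)$. One more lookup, with $\gamma=\kappa$ and polynomially many values, replaces $\kappa\psi(z)$ by $\psi(z)$. Let $M$ be the sum of the constants $M'$.

For the reflected bank, exchange up with down and reflect the load about $\theta$. The claim follows because $\psi$ is odd and all the comparisons above are strict. ∎

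*Proposition 7 (Hardness of Prediction):* Consider two BSs of equal bandwidth. Given rational gains, an initial profile and a player, it is PSPACE-complete to decide whether this player uses BS 1 in the NE reached by round-robin updates in the order $1,\dots,K$.

*Proof:* With equal bandwidths, a best response compares two rational signal to interference plus noise ratios. The process can therefore be simulated in polynomial space. For hardness, Prop. 3 lets us work with a threshold system.

*Construction.* Choose $n$ of polynomial size with $2^{n-1}>q^\nu+2$. The update order is

$$X_n,\quad\text{the counter of Sec. III-A},\quad F,\quad U,\quad W,\quad V.$$

Here $X_n$ and $F$ are single players. The banks $U$ and $V$ have $\psi=0$ and constant $M_0$. The bank $W$ is reflected, with $\psi=-\Delta$ and constant $M_1$.

For a number $H$ chosen below, let $\theta=-H-M_1-2M_0$. The bases of $U$, $W$ and $V$ are $\theta$, $-M_0$ and $\theta+M_0+M_1$, respectively. The entry point of $F$ is $\theta-(q-\frac12)Q^{\nu-1}$. We adjust $D_0$ so that the three banks contribute to the load the amount

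$$\rho=(\text{up weight of }U)+(\text{up weight of }V)-(\text{down weight of }W)-2M_0.$$

Choose $\Omega$, independently of $H$, such that:

- $|\rho|+1\leq\Omega$ in every profile;
- the entry and exit points of $W$ are within $\Omega$ of $0$;
- those of $U$ and $V$, and the entry point of $F$, are within $\Omega$ of $-H$.

Set $H=8\Omega$. In the counter, take $\delta_0=1/8$, $\delta_1=\kappa/(32H)$ and $\delta_j=\delta_{j-1}/8$ for $j\geq2$. Give $X_n$ the entry point defined by the formula of Sec. III-A with $j=n$. Then multiply this entry point, and all weights, points and the offset of the counter, by $8H$. In state $t$, the counter now contributes $e$ if $t$ is even and $-H+e$ if $t$ is odd, for some $e$ with $|e|<\kappa/2$.

Finally, give $X_n$ and $F$ weights so large that, when one of them is up, every other player wants to be down. Once one of them goes up, the load due to the others can only decrease, so it stays up. The process then ends with this player alone on BS 1.

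*Simulation.* Say that the system *stores* the signed code $z$ if:

- the counter is in an odd state, and $X_n$ and $F$ are down;
- $W$ is all up, and the up weights of $U$ and $V$ are $M_0-z$ and $M_0+z$.

In that case $\rho=0$. We start in counter state $1$, storing the initial code. Such a profile is computed by running $U$ on that code and $V$ on its negative.

Suppose that $z$ is stored in counter state $t<2^n-1$, and let $z'=-(z+\Delta(z))$. We follow two rounds.

In the first round, $\rho=0$ during the turns of the counter. Thus $X_n$ stays down, as in item 1 of the proof of Prop. 4, and the counter moves to an even state. For the rest of the round $|D|\leq\Omega$, so $F$ stays down and $U$ and $V$ go all down at their turns. After the turn of $U$, we have $D=-M_0+z+e$. By Prop. 6, weight $M_1-z'$ of $W$ goes down. After the turn of $V$, we have $\rho=z'-M_1-2M_0$.

In the second round, the lowest zero bit is $h=0$, and $|\rho|<H/4$. By Prop. 4 and its proof, $X_n$ stays down and the counter moves to an odd state. Player $F$ then sees $D=\theta+z'+e$. It goes up if and only if $z'$ is the negative of an accepting code. If it stays down, three things follow:

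1) Weight $M_0-z'$ of $U$ goes up.

2) The bank $W$ goes all up, because $D\leq-H+\Omega$. This leaves $D=\theta+M_0+M_1-z'+e$.

3) Weight $M_0+z'$ of $V$ goes up.

The system now stores $z'$.

*Outcome.* Every two rounds simulate one machine step and reverse the sign of the code. If the machine accepts, it does so within $q^\nu$ steps. The accepting code then recurs with alternating signs, so $F$ goes up before the counter is exhausted. Otherwise, the counter reaches state $2^n-1$ with $\rho=0$, and $X_n$ goes up. Hence $F$ ends on BS 1 if and only if the machine accepts. The number of players and all bit lengths are polynomial. ∎

## IV. Random Updates

The counter of Sec. III relies on the update order, so the random walk needs a different construction. We use $n$ levels of constant size, each much heavier than the one below. An exhausted level enables the level above it. That level responds with a brief drop of the load, which recharges the exhausted level. We will show that, with good probability, one charge of a level pays for at least two full runs of the level below.

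### A. Construction

Fix $\eta\in(0,1/4]$. Choose an integer $P\geq3$ with $P2^{1-P}\leq\eta/3$, and set

$$R=\lceil3P/\eta\rceil,\qquad A=10R,\qquad L=20A.$$

Let $m$ be a large integer depending only on $\eta$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $n$, in the level and in the profile. Level $j\in\{1,\dots,n\}$ has the following players.

| Type | Number | Weight | Exit point |
|---|---|---|---|
| pulser | $Am$ | $m\Lambda^j$ | $(m-\frac32)\Lambda^{j-1}$ |
| timer | $m-1$ | $(m+1)\Lambda^j$ | $(m-\frac32)\Lambda^{j-1}$ |
| absorber | $m^3$ | $m\Lambda^j$ | $(m-\frac12)\Lambda^{j}$ |

Let $a_j$, $b_j$ and $c_j$ be the numbers of up pulsers, up timers and *down* absorbers of level $j$. We choose $D_0$ so that

$$D=\sum_{j=0}^n\Lambda^jd_j,\qquad d_0=m-1,\qquad d_j=m(a_j+b_j+1-c_j)+b_j-1\quad(j\geq1).\tag{1}$$

The integer $\Lambda$ is large enough that $m+1\leq\Lambda/8$ and that $|d_j|\leq\Lambda/8$ in every profile.

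Level $j$ is *neutral* if $d_j=0$ and *high* if $d_j\geq m-1$. The fictitious level $0$ is always high. By (1), a neutral level has $b_j=1$ and $c_j=a_j+2$, and a level with $d_j<0$ has a down absorber.

Since $|\sum_{i<j}\Lambda^id_i|<\Lambda^j/4$, Def. 2 gives the following rules.

- **(R1)** If some level above $j$ is not neutral, let $h$ be the highest one. The enabled players of level $j$ are its down players if $d_h<0$, and its up players if $d_h>0$.

If all levels above $j$ are neutral, then at level $j$:

- **(R2)** A down absorber is enabled iff $d_j<0$. An up absorber is enabled iff $d_j\geq m$.
- **(R3)** An up pulser or timer is enabled iff $d_j>0$, or $d_j=0$ and level $j-1$ is high.
- **(R4)** A down pulser or timer of weight $\omega\Lambda^j$ is enabled iff $d_j<-\omega$, or $d_j=-\omega$ and level $j-1$ is not high.

In particular, if all levels above $j$ are neutral, they cannot move while level $j$ is not high.

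We realize the random walk in continuous time. Each player has an independent Poisson clock of rate one and moves whenever its clock rings while it is enabled. The sequence of moves has the law of Def. 1.

### B. Effect of a Pulse

*Proposition 8:* Suppose that levels $j,\dots,n$ are neutral, and let $a=a_j$. Then some player of these levels eventually moves. The first one to do so is uniformly distributed among the $a$ up pulsers and the one up timer of level $j$. If it is a pulser, the next move in these levels makes level $j$ neutral again, after an exponential time of rate $a+2$. During this time, the enabled players of the lower levels are exactly their down players.

We call that first move a *firing* of level $j$. If a pulser fires, we call the interval that follows a *pulse*.

*Proof:* We first check that no profile in which levels $j,\dots,n$ are neutral is a NE. Let $h<j$ be the highest level that is not neutral, possibly $h=0$.

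- If level $h$ is high, the up timer of level $h+1$ is enabled.
- If $d_h<0$, a down absorber of level $h$ is enabled.
- If $1\leq d_h\leq m-2$, then $b_h=d_h+1$ by (1), and an up timer of level $h$ is enabled.

Every walk is finite, by Prop. 3 and [1, Prop. 9]. Hence some player of levels $j,\dots,n$ moves. By (R2)–(R4), the only candidates are the $a+1$ players in the statement. They are enabled at the same times, namely when level $j-1$ is high, so they are equally likely to move first.

If a pulser fires, then $d_j=-m$. By (R1), the lower players can only go up, so level $j-1$ stays high. By (R4), no pulser or timer of level $j$ can go up. The only enabled players in levels $j,\dots,n$ are thus the $a+2$ down absorbers of level $j$. ∎

A profile is *$j$-ready* if levels $j,\dots,n$ are neutral and $R\leq a_j\leq L$. The lower levels may be in any state. Level $i$ is *spent* if $b_i=0$ and $a_i\leq\sqrt m+2$.

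*Proposition 9:* Let $j\geq2$ and $i=j-1$. Consider a firing of a pulser of level $j$, with $a_j\leq L$ just before it. For large $m$, conditionally on the past:

(a) level $i$ is spent at the next firing of level $j$ with probability $1-o(1)$;

(b) if level $i$ is spent at the present firing, then an $i$-ready profile is visited before the next firing of level $j$ with probability at least $3/4$.

*Proof:* We follow level $i$ through four phases.

*1) Recharging.* The length $\tau$ of the pulse is exponential with rate at most $L+2$, and it is independent of the clocks of level $i$. Thus $\tau\geq m^{-1/4}$ with probability $1-o(1)$. Condition on such a $\tau$. Each down player of level $i$ goes up independently with probability $p=1-e^{-\tau}\geq m^{-1/4}/2$.

Let $a$ and $b$ be the values of $a_i$ and $b_i$ at the end of the pulse. The variable $b$ dominates a binomial variable with parameters $(m-1,p)$. By Chebyshev's inequality, with probability $1-o(1)$,

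$$b\geq m^{3/4}/4.\tag{2}$$

Suppose that level $i$ was spent. Since $\sqrt m=o(mp)$, the same inequality gives, with probability $1-o(1)$,

$$a=(1+o(1))Amp,\qquad b=(1+o(1))mp.\tag{3}$$

*2) Absorption.* Level $j$ is now neutral, and level $i$ is still high. Since $b\geq2$, (1) gives $d_i\geq m$. Let $J=(A+1)m$. As long as $d_i\geq m$, (1) gives $c_i\leq J$, so at least $m^3-J$ absorbers of level $i$ are enabled. At most $J+L+1$ other players of levels $i,\dots,n$ are enabled.

At most $J+1$ absorber moves bring $d_i$ to $b-1$. The probability that any other move in these levels intervenes is at most

$$\frac{(J+1)(J+L+1)}{m^3-J}=o(1).$$

Assume from now on that none does.

*3) Draining.* While $d_i=b_i-1\geq1$, level $i$ is not high. In levels $i,\dots,n$, only the up pulsers and timers of level $i$ are enabled, and a uniformly chosen one goes down. If $b_i\geq2$ afterwards, then $-m<d_i<0$. In that case only an absorber can move in these levels, and it restores $d_i=b_i-1$.

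The $a$ pulsers and $b$ timers therefore go down in a uniformly random order, until only one timer is left. At that moment $d_i=-m$. Then an absorber or a pulser goes up, and level $i$ becomes neutral with $a_i\in\{G,G+1\}$. Here $G$ is the number of pulsers that follow the $(b-1)$-th timer in the random order.

Each pulser is counted in $G$ with probability $2/(b+1)$. Also, $G\geq R$ whenever the last $R$ players in the order are pulsers. Given $a$ and $b$, we obtain

$$\mathbb E[G]=\frac{2a}{b+1},\qquad \Pr[G<R]\leq\frac{Rb}{a+b}.\tag{4}$$

Under (3), Markov's inequality and (4) give

$$\Pr[G<R]+\Pr[G\geq L]\leq\frac RA+\frac{2A}L+o(1)=\frac15+o(1).$$

This proves (b). In all cases, (2) and (4) give $\mathbb E[G]\leq8Am^{1/4}$, so $G\leq\sqrt m$ with probability $1-o(1)$.

*4) Exhaustion.* Apply Prop. 8 to level $i$. Until its timer fires, we have $d_i\in\{0,-m\}$ and $a_i$ does not increase. In particular, level $j$ cannot fire.

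When the timer fires, $b_i=0$ and $d_i=-m-1$. Level $i-1$ is high at this moment, and it stays high while $d_i<0$. By (R4), no timer can go up. So one absorber or pulser goes up, which gives $d_i=-1$.

From then until level $j$ fires, $d_i$ alternates between $-1$ and $m-1$, with absorbers going up and pulsers going down. At that firing, $b_i=0$ and $a_i\leq G+2$. This proves (a). ∎

### C. Length of the Random Walk

Fix $m$ so large that Prop. 9(b) holds and that the failure probability in Prop. 9(a) is at most $\eta/(3P)$.

*Proposition 10:* From any $j$-ready profile, with probability at least $1-\eta$, the walk makes at least $2^{j-1}$ moves up to and including the first firing of the timer of level $j$.

*Proof:* By Prop. 8, the timer eventually fires, since each pulser firing lowers $a_j$. This settles $j=1$. Let $j\geq2$ and assume the claim for $i=j-1$.

We say that a *failure* occurs at the $t$-th firing of level $j$, for $1\leq t\leq P$, in either of two cases: the timer fires, or $t\geq2$ and level $i$ is not spent. By Prop. 8, the timer is among the first $P$ players to fire with probability $P/(a_j+1)\leq\eta/3$. Together with Prop. 9(a), this bounds the probability of any failure by $2\eta/3$.

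For $2\leq t\leq P$, say that *trial $t$ succeeds* if both of the following hold:

- an $i$-ready profile is visited between firings $t$ and $t+1$ of level $j$;
- from the first such visit, at least $2^{i-1}$ moves occur up to and including the firing of the timer of level $i$.

These moves all precede firing $t+1$ of level $j$, because level $i$ is not high while they are made. By convention, trial $t$ also succeeds if a failure has occurred at or before firing $t$.

By Prop. 9(b), the strong Markov property and the induction hypothesis, each trial succeeds with conditional probability at least $\frac34(1-\eta)\geq\frac12$, given the past. So fewer than two of the $P-1$ trials succeed with probability at most $P2^{1-P}\leq\eta/3$.

With probability at least $1-\eta$, there is therefore no failure and two trials succeed. They provide two disjoint sets of $2^{i-1}$ moves, all before the timer of level $j$ fires. ∎

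*Proposition 11 (Random Walk Lower Bound):* For every $\eta>0$, there is a constant $c>0$ such that the following holds for all sufficiently large $K$, all $S\geq2$ and all bandwidths. There are a nonempty open set of gains and an initial profile from which the random walk makes at least $2^{cK}$ steps with probability at least $1-\eta$.

*Proof:* We may assume that $\eta\leq1/4$. Each level has $K_0=m^3+Am+m-1$ players, a number that depends only on $\eta$. Take $n=\lfloor K/K_0\rfloor$, pad the system, and start with all levels neutral and $a_n=R$. This profile is $n$-ready. By Props. 3 and 10, the walk makes at least $2^{n-1}$ steps with probability at least $1-\eta$. For $K\geq4K_0$, this gives the claim with $c=1/(2K_0)$. ∎

In these games, each player has at most one improving move along the walk. Hence Prop. 11 also holds when, at each step, a uniformly chosen player best responds.

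## V. Concluding Remarks

We have shown that the bound $S^K$ of [1] cannot be made subexponential in $K$ for any fixed $S\geq2$, under either of the update rules proposed there. With two BSs, the worst-case number of round-robin rounds lies between $2^{\lfloor K/2\rfloor}$ and $2^K$, and the worst-case expected length of the random walk is $2^{\Theta(K)}$. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method predicts the NE selected by round-robin updates, even with full knowledge of the channels.

We have not determined the exact base of either exponential, or its dependence on $S$, and the constant $c$ in Prop. 11 is very small. Our examples have positive probability under Rayleigh fading, but their gains are weak and finely tuned. They rule out polynomial guarantees that hold for every channel realization, and they are compatible with fast convergence on typical ones.
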